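\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\vb}{\mathrm{vb}}
\newcommand{\pc}{\mathrm{pc}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\re}{\mathrm{Re}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Prefix Colorings, Total Variation and the\\ Vector Balancing Constant of a Product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proof of the Koml\'os conjecture by Guo, Fang and Lu rests on a criterion: vectors from a symmetric convex body $K$ can be balanced into a constant multiple of a symmetric convex body $Q$ if $Q$ carries a probability density whose total variation along every vector of $K$ is bounded.

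We determine what this criterion measures. For all $K$ and $Q$ it is equivalent, up to universal constants, to a partial coloring property: from every finite sequence in $K$ one can keep and sign half of the terms so that all prefix sums lie in $Q$. Hence partial colorings of prefix sums yield full colorings of the total sum with no logarithmic loss. The same holds for $\ell_2$-sums of inputs and products of targets, the Koml\'os theorem being the case of intervals.

We then show that the criterion is not necessary for vector balancing, even for Euclidean unit vectors. There is a symmetric convex body $Q\subseteq\R^d$ with $\vb(B_2^d,Q)\lesssim1$ and $\vb(B_2^{2d},Q\times Q)\gtrsim\log d/\log\log d$. This gap is the largest possible up to the factor $\log\log d$. Our results are existential.
\end{abstract}

\section{Introduction}

Many questions in \emph{discrepancy theory} ask for signs that make a sum of vectors short. Given symmetric convex bodies $K,Q\subseteq\R^d$, the \emph{vector balancing constant} is
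\[
 \vb(K,Q):=\sup_{n}\ \sup_{v_1,\ldots,v_n\in K}\ \min_{x\in\{-1,1\}^n}\Big\|\sum_{i=1}^nx_iv_i\Big\|_Q .
\]
Let $B_p^d$ be the unit ball of $\ell_p^d$, and let $\lesssim$ hide a universal constant. Spencer's theorem~\cite{Spe85} says that $\vb(B_\infty^d,B_\infty^d)\lesssim\sqrt d$. The Koml\'os conjecture, recently proved by Guo, Fang and Lu~\cite{GFL26}, says that $\vb(B_2^d,B_\infty^d)\lesssim1$. These two results come from different general methods.

\paragraph{Partial colorings.}
The method of Beck~\cite{Bec81} and Spencer colors half of the vectors and repeats. In its geometric form~\cite{Gia97} it only needs a Gaussian measure bound of order $e^{-\delta n}$. The errors of the $\log n$ rounds add up, however, and in general this loss is real~\cite{DNTT18}.

The work of Heck, Reis and Rothvoss~\cite{HRR22} on zonotopes shows the difficulty clearly. They bound the Gaussian measure of all sections of a normalized zonotope and get partial colorings of discrepancy $O(\sqrt d)$. For full colorings they get $\vb(K,K)\lesssim\sqrt d\log\log\log d$, and $\vb(K,Q)\lesssim\sqrt{d\log d}$ for two different normalized zonotopes. Reis~\cite{Rei26} later proved $\vb(K,K)\lesssim\sqrt d$ by showing that the errors decay from round to round. For two different zonotopes there is no such decay~\cite{HRR22}.

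\paragraph{The total variation criterion.}
Banaszczyk~\cite{Ban98} avoids the iteration, but needs the target to have constant Gaussian measure. Guo, Fang and Lu replace this assumption by a weaker one. Put
\[
 \tau(K,Q):=\inf_\rho\ \max_{v\in K}\int|\partial_v\rho| ,
\]
where $\rho$ ranges over smooth probability densities supported in $Q$. Their argument gives $\vb(K,Q)\lesssim\tau(K,Q)$, and a product density gives $\tau(B_2^d,B_\infty^d)\lesssim1$. Smirnov and Vershynin~\cite{SV26} had used such densities to keep a random walk inside a convex body by discarding some of its steps. It is now known that $\tau(B_2^d,Q)\lesssim\E\|X\|_Q$ for every isotropic log-concave vector $X$~\cite{Har26}. So the criterion contains the theorems of Koml\'os and Banaszczyk for symmetric targets, and it covers every symmetric isotropic body.

This leaves two natural questions. How is the criterion related to partial colorings? And is it the last word, at least for Euclidean unit vectors: is $\tau(B_2^d,Q)\lesssim\vb(B_2^d,Q)$ for every $Q$?

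\subsection{Our contributions}

We answer both questions. The answer to the first involves prefix sums.

\begin{definition}
The \emph{prefix coloring constant} $\pc(K,Q)$ is the infimum of all $r>0$ with the following property. For every $T$ and every sequence $v_1,\ldots,v_T\in K$, repetitions allowed, there is an $x\in\{-1,0,1\}^T$ with at least $T/2$ nonzero entries such that $\sum_{t\le s}x_tv_t\in rQ$ for all $s\le T$.
\end{definition}

\begin{theorem}\label{thm:main}
For all symmetric convex bodies $K,Q\subseteq\R^d$,
\[
 \tfrac12\,\pc(K,Q)\le\tau(K,Q)\lesssim\pc(K,Q).
\]
\end{theorem}

The left inequality is the argument of~\cite{SV26}; our contribution is the converse. Combined with the theorem of Guo, Fang and Lu it gives $\vb(K,Q)\lesssim\pc(K,Q)$. In other words, the logarithmic loss of the partial coloring method disappears, for every pair of norms, once the partial colorings also control prefix sums. The proof gives a stronger statement.

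\begin{corollary}\label{cor:product}
Let $K_i,Q_i\subseteq\R^{d_i}$ be symmetric convex bodies for $i=1,\ldots,m$, and let $K:=\{(v^1,\ldots,v^m):\sum_i\|v^i\|_{K_i}^2\le1\}$. Then
\[
 \vb(K,Q_1\times\cdots\times Q_m)\lesssim\max_i\pc(K_i,Q_i).
\]
\end{corollary}

For $K_i=Q_i=[-1,1]$, greedy signing shows $\pc(K_i,Q_i)\le1$, and the corollary is the Koml\'os theorem. As an illustration, we run the measure estimate of~\cite{HRR22} on prefix sums and remove the logarithm from the bound for two zonotopes.

\begin{corollary}\label{cor:zonotopes}
Normalized zonotopes $K,Q\subseteq\R^d$ satisfy $\vb(B_2^d,Q)\lesssim1$ and $\vb(K,Q)\lesssim\sqrt d$.
\end{corollary}

If the second question had a positive answer, then for Euclidean inputs one could replace $\pc$ by $\vb$ in Corollary~\ref{cor:product}. Our second main result shows that this fails already for two equal factors.

\begin{theorem}\label{thm:gap}
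For every sufficiently large $d$ there are a symmetric convex body $Q\subseteq\R^d$ and an orthogonal image $Q'$ of it such that $\vb(B_2^d,Q)\lesssim1$, while
\[
 \vb(B_2^d,Q\cap Q')\gtrsim\frac{\log d}{\log\log d}
 \qquad\text{and}\qquad
 \vb(B_2^{2d},Q\times Q)\gtrsim\frac{\log d}{\log\log d}.
\]
\end{theorem}

By Corollary~\ref{cor:product} and Theorem~\ref{thm:main}, both $\pc(B_2^d,Q)$ and $\tau(B_2^d,Q)$ are $\gtrsim\log d/\log\log d$ for this body. By~\cite{Har26}, so is $\E\|X\|_Q$ for every isotropic log-concave $X$. More generally, any upper bound $\beta$ for $\vb(B_2^d,\cdot)$ with $\beta(Q\cap Q')\lesssim\beta(Q)+\beta(Q')$ must be off by this factor on some body.

For the input $B_1^d$, such a failure under intersections is known from examples of Hoffman and P\'alv\"olgyi on unions of set systems; see~\cite{Mat13}. There one only has to balance subsets of a fixed basis. In Theorem~\ref{thm:gap} every family of unit vectors has to be balanced, including families chosen with knowledge of $Q$. The result also transfers to every zonotope as input (Corollary~\ref{cor:gapzonotope}).

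Finally, the gap cannot be much larger. This is the only one of our results whose proof uses~\cite{Har26}.

\begin{theorem}\label{thm:upper}
Every symmetric convex body $Q\subseteq\R^d$ satisfies $\tau(B_2^d,Q)\lesssim\log(2d)\cdot\vb(B_2^d,Q)$. Consequently $\vb(B_2^{dm},Q^m)\lesssim\log(2d)\cdot\vb(B_2^d,Q)$ for all $m$.
\end{theorem}

\section{Preliminaries}

We write $|x|$ for the Euclidean norm, $\Pi_S$ for the orthogonal projection onto a subspace $S$, and $\gamma$ for standard Gaussian measure. Logarithms are natural unless a base is shown.

\paragraph{Probability.}
The inner product on $\C^m$ is linear in its first argument. We identify $\C^m$ with $\R^{2m}$ through $\re\ip\cdot\cdot$, so a standard Gaussian vector has independent $N(0,I_m)$ real and imaginary parts. A random vector $X$ is \emph{subgaussian} if $\E e^{\re\ip X\theta}\le e^{|\theta|^2/2}$ for all $\theta$. In $\C^m$ this implies
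\begin{equation}\label{eq:subg}
 \Pr\big[|\ip X\theta|>u|\theta|\big]\le4e^{-u^2/4}
 \qquad\text{and}\qquad
 \Pr\big[|X|>3\sqrt m\big]\le e^{-m}.
\end{equation}
The second bound follows from $\E e^{|X|^2/4}\le2^m$, obtained by averaging over a Gaussian $\theta$.

\begin{theorem}[Talagrand~\cite{Tal96}]\label{thm:transport}
Let $g_1$ be a random vector whose law has relative entropy $\Delta$ with respect to $\gamma$. Then $g_1$ can be coupled with a standard Gaussian vector $g$ so that $\E|g-g_1|^2\le2\Delta$.
\end{theorem}

We also use Royen's inequality~\cite{Roy14}: $\gamma(A\cap B)\ge\gamma(A)\gamma(B)$ for symmetric convex sets $A,B$.

\paragraph{Fisher information.}
For a smooth, compactly supported probability density $\rho$, let $I_v(\rho):=\int(\partial_v\rho)^2/\rho$. This is a positive semidefinite quadratic form in $v$. Define
\[
 \varphi(K,Q):=\inf_\rho\ \max_{v\in K}\sqrt{I_v(\rho)},
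\]
with $\rho$ supported in $Q$. By Cauchy--Schwarz, $\tau\le\varphi$. Replacing $Q$ by $rQ$ divides each of $\vb,\pc,\tau,\varphi$ by $r$.

\begin{theorem}[{\cite[Theorem 5.3]{Har26}}]\label{thm:logconcave}
If $X$ is isotropic and log-concave in $\R^d$ and $Q$ is a symmetric convex body, then $\varphi(B_2^d,Q)\lesssim\E\|X\|_Q$.
\end{theorem}

\paragraph{Discrepancy theory.}
The next theorem is stated in~\cite{GFL26} for Euclidean inputs, with a better constant. Appendix~\ref{sec:appendix} has a short proof for general $K$, following~\cite{KL26}.

\begin{theorem}[Guo, Fang, Lu]\label{thm:gfl}
$\vb(K,Q)\le9\,\tau(K,Q)$ for all symmetric convex bodies $K,Q$.
\end{theorem}

\begin{theorem}[Giannopoulos~\cite{Gia97}]\label{thm:gia}
There are universal $\delta,C>0$ such that for each symmetric convex $P\subseteq\R^T$ with $\gamma(P)\ge e^{-\delta T}$, the set $CP$ contains a point of $\{-1,0,1\}^T$ with at least $T/2$ nonzero entries.
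\end{theorem}

\begin{theorem}[\cite{Ban98,BDGL18}]\label{thm:gs}
There is a universal $C_0$ such that any $v_1,\ldots,v_n\in B_2^d$ have random signs $x$ for which $C_0^{-1}\sum_ix_iv_i$ is subgaussian.
\end{theorem}

\begin{theorem}[\cite{LSV86}]\label{thm:lsv}
For $K,Q\subseteq\R^d$, restricting the definition of $\vb(K,Q)$ to $n=d$ vectors lowers it by a factor of at most $2$.
\end{theorem}

\paragraph{Zonotopes.}
Following~\cite{HRR22}, a zonotope is \emph{normalized} if it equals $\sqrt{d/m}\,A^\top B_\infty^m$ for a matrix $A\in\R^{m\times d}$ with $A^\top A=I_d$ whose rows have length at most $2\sqrt{d/m}$. The decomposition below is derived there from the Kadison--Singer theorem~\cite{MSS15}.

\begin{lemma}[\cite{HRR22}]\label{lem:hrr}
A normalized zonotope $Q\subseteq\R^d$ lies in $\sqrt d\,B_2^d$. It contains a Minkowski average $\frac1k(Q_1+\cdots+Q_k)$ of zonotopes, each of the form $\sum_i[-b_i,b_i]$ with $\sum_ib_ib_i^\top\succeq cI_d$ for a universal $c>0$.
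\end{lemma}

\section{From prefix colorings to densities}

We prove $\varphi\lesssim\pc$ in two steps. First we find a discrete distribution on $Q$ that has a small but constant overlap with its translates. Then we turn that overlap into a bound on Fisher information.

\subsection{A distribution that overlaps its translates}

For a finitely supported probability distribution $P$ on $\R^d$, let
\[
 O_v(P):=\sum_x\min\{P(x),P(x+v)\}.
\]
This is concave in $P$ and even in $v$. The following argument is in the spirit of Kesten's amenability criterion~\cite{Kes59}.

\begin{lemma}\label{lem:overlap}
Suppose $\pc(K,Q)<1$, and let $F\subseteq K$ be finite and symmetric. Then there is a finitely supported distribution $P$ on $Q$ with $O_v(P)\ge1/200$ for all $v\in F$.
\end{lemma}

\begin{proof}
We first show that for each probability distribution $\nu$ on $F$ there is a $P$ with $\E_{v\sim\nu}O_v(P)\ge1/162$. As $O_v$ is even in $v$, we may assume that $\nu$ is symmetric.

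Draw $v_1,\ldots,v_{2T}$ independently from $\nu$. Whatever the outcome, some $T$ of these vectors can be signed so that all their prefix sums lie in $Q$. There are at most $\binom{2T}T2^T\le8^T$ choices of positions and signs. For each fixed choice, the prefix sums form a random walk $S_1,\ldots,S_T$ with step distribution $\nu$. Hence
\[
 \Pr[S_1,\ldots,S_T\in Q]\ge8^{-T}.
\]
Let $\Lambda$ be the countable group generated by $F$. Define an operator on $\ell_2(\Lambda\cap Q)$ by $(Af)(x):=\E_{v\sim\nu}f(x+v)$, where $f$ is extended by zero. It is self-adjoint and has nonnegative entries. Let $B$ be the set of points of $Q$ that are sums of $T$ elements of $F$, so that $|B|\le(T+1)^{|F|}$. Then
\[
 8^{-T}\le(A^T\mathbf 1_B)(0)\le\|A\|_{\mathrm{op}}^T\,(T+1)^{|F|/2}.
\]
Letting $T\to\infty$ gives $\|A\|_{\mathrm{op}}\ge1/8$. So there is a finitely supported unit vector $f\ge0$ with $\ip f{Af}\ge1/9$. Put $P:=f^2$. By Cauchy--Schwarz,
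\[
 \Big(\sum_xf(x)f(x+v)\Big)^2\le O_v(P)\sum_x\max\{P(x),P(x+v)\}\le2\,O_v(P).
\]
Averaging over $v$ gives $\E_{v\sim\nu}O_v(P)\ge1/162$.

Now consider the set of all $z\in\R^F$ for which some $P$ satisfies $O_v(P)\ge z_v$ for every $v\in F$. This set is convex. If it missed the open orthant $(1/200,\infty)^F$, a separating hyperplane would give a distribution $\nu$ with $\E_{v\sim\nu}O_v(P)\le1/200$ for all $P$. We have just ruled this out.
\end{proof}

\subsection{Smoothing}

Overlap with the translate by $v$ means that a sample from $P$ sometimes contains a fair random bit times $v$. We use such bits as the binary digits of a uniform point on a segment. The resulting density does not depend on $v$. That three uniform summands suffice for finite Fisher information is also used in~\cite{BCG14}.

\begin{lemma}\label{lem:smooth}
For every finitely supported distribution $P$ on $Q$ there is a smooth density $\rho$, supported in $3601\,Q$, such that $I_v(\rho)\le12$ whenever $O_v(P)\ge1/200$.
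\end{lemma}

\begin{proof}
Take independent samples $X_{a,j,\ell}$ from $P$ and put
\[
 W:=\sum_{a=1}^3\sum_{j=1}^\infty2^{-j}\sum_{\ell=1}^{600j}X_{a,j,\ell}.
\]
Since $\sum_jj2^{-j}=2$, we have $W\in3600\,Q$. Fix a smooth density $\eta$ supported in $Q$, and let $\rho(x):=\E\eta(x-W)$.

Suppose $O_v(P)\ge1/200$, and let $h(x):=\min\{P(x),P(x+v)\}$. Then $P(x)\ge\frac12(h(x)+h(x-v))$. So we can generate each sample as follows. With probability $1/200$ it is \emph{free} and equals $Y+\beta v$, where $Y$ has law proportional to $h$ and $\beta$ is an independent fair bit. Otherwise it is drawn from the remaining mass of $P$.

A given pair $(a,j)$ has no free sample with probability at most $e^{-3j}$. Let $J$ be the largest $j$ for which this happens for some $a$, and let $J:=0$ if there is none. Then
\[
 \E4^J\le1+3\sum_{j\ge1}(4e^{-3})^j<2.
\]
For each $a$ and each $j>J$, single out the bit of the first free sample, and condition on all other randomness. The chosen bits remain independent and fair. Hence
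\[
 W=Z+2^{-J}(U_1+U_2+U_3)\,v,
\]
where $U_1,U_2,U_3$ are uniform on $[0,1]$ and independent of each other and of $(Z,J)$.

The density $s$ of $U_1+U_2+U_3$ is continuously differentiable and symmetric about $3/2$. It equals $t^2/2$ on $[0,1]$ and $\frac34-(t-\frac32)^2$ on $[1,2]$. Thus $(s')^2/s\le2$ on $(0,3)$. We have $\rho(x)=\E\int s(t)\,\eta(x-Z-2^{-J}tv)\,dt$, and integration by parts gives
\[
 \partial_v\rho(x)=\E\,2^J\!\int s'(t)\,\eta(x-Z-2^{-J}tv)\,dt .
\]
By Cauchy--Schwarz,
\[
 (\partial_v\rho(x))^2\le\rho(x)\cdot\E\,4^J\!\int_0^3\frac{s'(t)^2}{s(t)}\,\eta(x-Z-2^{-J}tv)\,dt .
\]
Dividing by $\rho(x)$ and integrating gives $I_v(\rho)\le6\E4^J\le12$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and its corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose $\tau(K,Q)<1$, and let $\rho$ be a density witnessing this. Given $v_1,\ldots,v_T\in K$, run the Metropolis walk of~\cite{SV26}. Start from $X_0\sim\rho$. In step $t$, pick a uniform sign $\sigma$ and move to $X_{t-1}+\sigma v_t$ with probability $\min\{1,\rho(X_{t-1}+\sigma v_t)/\rho(X_{t-1})\}$. Otherwise stay put and give $v_t$ the color $0$. Every $X_t$ has density $\rho$, so the walk stays put with probability
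\[
 \frac12\int|\rho(x+v_t)-\rho(x)|\,dx\le\frac12\int|\partial_{v_t}\rho|\le\frac12.
\]
Hence some outcome has at least $T/2$ nonzero colors and all prefix sums $X_t-X_0$ in $2Q$. By scaling, $\pc\le2\tau$.

Conversely, suppose $\pc(K,Q)<1$. Choose a finite symmetric $F\subseteq K$ with $K\subseteq2\,\conv F$. Lemmas~\ref{lem:overlap} and~\ref{lem:smooth} give a density $\rho$ on $3601\,Q$ with $I_v(\rho)\le12$ for $v\in F$. Since $\sqrt{I_v(\rho)}$ is a seminorm in $v$, we get $I_v(\rho)\le48$ for $v\in K$. By scaling,
\begin{equation}\label{eq:chain}
 \tau(K,Q)\le\varphi(K,Q)\lesssim\pc(K,Q).\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:product}]
Let $r:=\max_i\pc(K_i,Q_i)$. By~\eqref{eq:chain} there are densities $\rho_i$ on $Q_i$ with $I_u(\rho_i)\lesssim r^2\|u\|_{K_i}^2$ for all $u$. Let $\rho$ be their product. The cross terms in $I_v(\rho)$ vanish because $\int\partial_u\rho_i=0$. So $I_v(\rho)=\sum_iI_{v^i}(\rho_i)\lesssim r^2$ for $v\in K$. Now apply $\tau\le\varphi$ and Theorem~\ref{thm:gfl}.
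\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:zonotopes}]
Since $K\subseteq\sqrt d\,B_2^d$, it suffices to show $\pc(B_2^d,Q)\lesssim1$. Fix $v_1,\ldots,v_T\in B_2^d$. For a symmetric convex body $D$, let $P(D)$ be the set of $x\in\R^T$ with $\sum_{t\le s}x_tv_t\in D$ for all $s$.

Let $Q_\ell=\sum_i[-b_i,b_i]$ be one of the zonotopes in Lemma~\ref{lem:hrr}. We can write $v_t=\sum_ia_{it}b_i$ with $\sum_ia_{it}^2\le1/c$. A vector $x$ lies in $P(rQ_\ell)$ if $\max_s|\sum_{t\le s}a_{it}x_t|\le r$ for every $i$. For Gaussian $x$, the $i$th condition holds with at least the probability that a Brownian motion stays in $[-r,r]$ until time $\sigma_i^2:=\sum_ta_{it}^2$. That probability is at least $\exp(-\pi^2\sigma_i^2/(8r^2))$. By Royen's inequality,
\[
 \gamma(P(rQ_\ell))\ge\exp\Big(-\frac{\pi^2T}{8cr^2}\Big)\ge e^{-\delta T}
\]
for a large constant $r$. The set $P(rQ)$ contains the Minkowski average of the sets $P(rQ_\ell)$. By log-concavity of $\gamma$ it satisfies the same bound, and Theorem~\ref{thm:gia} supplies the coloring.
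\end{proof}

\section{The vector balancing constant of $Q\times Q$}

We turn to Theorem~\ref{thm:gap}. Split $\C^n$ into $L$ blocks of rapidly growing dimensions $n_j$. In the norm $\sum_j|x_j|/\sqrt{n_j}$, every signing of the standard basis has length $L$. We perturb the $j$th term by a random conjugate-linear function of the larger blocks. At typical points this perturbation is negligible. But in every instance, a rare choice of signs lets the largest block in use cancel nearly all the cost of the smaller blocks. Multiplication by $\ii=\sqrt{-1}$ reverses the sign of the perturbation, so it cannot help $x$ and $\ii x$ at once.

\subsection{The norm}

We need to approximate an inner product by a kernel that has no terms of low degree. Polynomials of this kind also underlie the bounds of Pisier and Bourgain on the Rademacher projection~\cite{Pis89,Bou84}.

\begin{lemma}\label{lem:features}
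Let $M\ge10^{72}$ and $m\ge1$. There are maps $\chi,\psi$ from the unit sphere of $\C^m$ to a finite-dimensional complex Hilbert space, with $|\chi|=1$ and $|\psi|\le1$, such that for all unit vectors $x,z$:
\begin{enumerate}
\item[(a)] $M|\ip{\chi(x)}{\psi(z)}|\le1$ and $\big|M\ip{\chi(x)}{\psi(z)}-\ip xz\big|\lesssim1/\log M$;
\item[(b)] $|\ip{\chi(x)}{\chi(z)}|\le|\ip xz|^{49}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D\ge3$ be the largest odd integer with $10^{24D}\le M$, so that $D\gtrsim\log M$. Let $T_D$ be the Chebyshev polynomial and $s(t):=T_D(t)/(Dt)$. Then $s$ is an even polynomial with $s(0)^2=1$, and $|s(t)|\le\min\{1,1/(D|t|)\}$ on $[-1,1]$. The absolute values of its coefficients sum to at most $3^D$. For complex $t$ with $|t|\le1$, put
\[
 p(t):=t\,\big(1-s(|t|)^2\big)^{24}=\sum_{r\ge24}b_r\,t|t|^{2r}.
\]
Then $|p(t)|\le1$ and $|p(t)-t|\le24|t|\,s(|t|)^2\le24/D$. Also $b:=\sum_r|b_r|$ satisfies $0<b\le(1+9^D)^{24}\le M$.

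The unit vectors $\phi_r(x):=x^{\otimes(r+1)}\otimes\bar x^{\otimes r}$ satisfy $\ip{\phi_r(x)}{\phi_r(z)}=t|t|^{2r}$ with $t=\ip xz$. Set
\[
 \chi(x):=\frac1{\sqrt b}\bigoplus_r\mathrm{sgn}(b_r)\sqrt{|b_r|}\,\phi_r(x),
 \qquad
 \psi(z):=\frac{\sqrt b}M\bigoplus_r\sqrt{|b_r|}\,\phi_r(z).
\]
Then $M\ip{\chi(x)}{\psi(z)}=p(\ip xz)$, which gives (a). Part (b) holds because only $r\ge24$ occurs.
\end{proof}

From now on $L$ is a sufficiently large integer. For $1\le j<k\le L$, put
\[
 n_j:=L^{24(L+j)},\qquad t_k:=\frac{n_k}{L^8},\qquad u_{jk}:=\frac{t_k}{L^{k-j+2}},
\]
with $n_L$ given by the same formula, and let $n:=n_1+\cdots+n_L$. Then $\log n=\Theta(L\log L)$, all $n_j\ge\sqrt n$, and
\begin{equation}\label{eq:u}
 u_{jk}^2/n_k=n_jL^{22(k-j)-20}\ge L^2n_j .
\end{equation}
Write $x\in\C^n$ as $(x_1,\ldots,x_L)$ with $x_j\in\C^{n_j}$. Let $Z_j$ be a $\frac12$-net of the unit sphere of $\C^{n_j}$ with $|Z_j|\le25^{n_j}$.

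For $j<k$, let $\chi_{jk},\psi_{jk}$ be the maps of Lemma~\ref{lem:features} for $m=n_j$ and $M=L^{k-j}$. We regard their target spaces, for fixed $k$, as orthogonal summands of one space $H_k$. Let $G_k:H_k\to\C^{n_k}$ be independent matrices with independent standard complex Gaussian entries. Define
\[
 N_j(x):=\max_{z\in Z_j}\bigg|\frac{\ip{x_j}z}{\sqrt{n_j}}-\sum_{k>j}\frac{L^{k-j}}{t_k}\ip{\bar x_k}{G_k\psi_{jk}(z)}\bigg|,
 \qquad
 \|x\|_Q:=\sum_{j=1}^LN_j(x).
\]
This is a real norm, since $N_j(x)>0$ when $j$ is the last nonzero block of $x$. Replacing $x$ by $\ii x$ multiplies the first term in $N_j$ by $\ii$ and the second by $-\ii$. By the triangle inequality,
\begin{equation}\label{eq:lower}
 \|x\|_Q+\|\ii x\|_Q\ge\sum_j\frac{2\max_{z\in Z_j}|\ip{x_j}z|}{\sqrt{n_j}}\ge\sum_j\frac{|x_j|}{\sqrt{n_j}}.
\end{equation}

Call $G_k$ \emph{regular} if $|G_k\psi_{jk}(z)|\le3\sqrt{n_k}$ for all $j<k$ and $z\in Z_j$. By~\eqref{eq:subg}, all $G_k$ are regular with probability at least $1/2$. In that case~\eqref{eq:u} gives $N_j(x)\le2|x|/\sqrt{n_j}$, and hence
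\begin{equation}\label{eq:lip}
 \|x\|_Q\le|x|.
\end{equation}

\subsection{Subgaussian vectors take a short value}

The next lemma is the heart of the proof. Its failure probability is small enough for a union bound over all vector balancing instances.

\begin{lemma}\label{lem:meet}
There is a universal $C_1$ with the following property. Fix a subgaussian vector $X$ in $\C^n$ with finite support. The probability, over the choice of the matrices, that all $G_k$ are regular and $\|x\|_Q>C_1$ for all $x\in\supp X$ is at most $e^{-n^3}$.
\end{lemma}

\begin{proof}
Call $x$ \emph{bounded} if $|x_j|\le3\sqrt{n_j}$ for all $j$. Call a pair $j<\ell$ \emph{quiet} at $x$ if $|\ip{\bar x_\ell}{G_\ell\psi_{j\ell}(z)}|\le u_{j\ell}$ for all $z\in Z_j$. A quiet pair contributes at most $1/L^2$ to $N_j(x)$. If $G_\ell$ is regular, then by~\eqref{eq:subg} and~\eqref{eq:u} the pair fails to be quiet at $X$ with probability at most $4\cdot25^{n_j}e^{-L^2n_j/36}\le e^{-n_j}$.

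Let $J(x):=\{j:|x_j|\ge\sqrt{n_j}/L\}$, and fix a set $J$ with $\Pr[J(X)=J]\ge2^{-L}$. Suppose first that $|J|\le1$. If all matrices are regular, some bounded $x\in\supp X$ has $J(x)=J$ and all pairs quiet. Then $\|x\|_Q\le5$.

So assume $|J|\ge2$. Let $k:=\max J$, and abbreviate $m:=n_k$, $t:=t_k$ and $G:=G_k$. Condition on regular matrices $G_\ell$ for all $\ell\ne k$. Consider the event that $J(X)=J$, that $X$ is bounded, and that all pairs $j<\ell$ with $\ell\ne k$ are quiet at $X$. It has probability at least $2^{-L-1}\ge1/n$. Let $\mu$ be the law of $X$ conditioned on this event. Then $\mu$ does not depend on $G$, and it is at most $n$ times a subgaussian law.

For each $j<k$, partition the ball of radius $3\sqrt{n_j}$ in $\C^{n_j}$ into at most $(13L)^{2n_j}$ cells of diameter at most $\sqrt{n_j}/L$. The \emph{class} of a bounded point is the list of cells that contain its blocks $j<k$. The logarithm of the number of classes is at most $m/L^{22}$.

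Draw $x'\sim\mu$, and then draw $x$ from $\mu$ conditioned on the class of $x'$. Thus $x$ also has law $\mu$. Put
\[
 y:=\bar x_k,\qquad
 \xi:=t\sum_{j\in J\setminus\{k\}}\frac{|x'_j|}{\sqrt{n_j}}\,\chi_{jk}\Big(\frac{x'_j}{|x'_j|}\Big)\in H_k,\qquad
 e:=\frac\xi{|\xi|}.
\]
We have $\sqrt m/L\le|y|\le3\sqrt m$ and $t/L\le|\xi|\le3t\sqrt L\le n$. Our aim is to find an outcome in which $\ip y{G\psi}$ is close to $\ip\xi\psi$ for all vectors $\psi=\psi_{jk}(z)$.

\medskip\noindent
\textbf{Claim I.} \emph{$\|\E ee^*\|_{\mathrm{op}}\le n^{-6}$.}

\smallskip\noindent
\textbf{Proof of Claim I.}
Let $x''$ be an independent copy of $x'$, with associated unit vector $e''$. For $j\in J\setminus\{k\}$, let $c_j:=|\ip{x'_j}{x''_j}|/(|x'_j||x''_j|)$. Lemma~\ref{lem:features}(b) and Cauchy--Schwarz give $|\ip e{e''}|\le\max_jc_j^{49}$. Since $|x'_j|\ge n^{1/4}/L$, the tail bound~\eqref{eq:subg} gives $\Pr[c_j>n^{-1/8}]\le4n\exp(-n^{1/4}/(4L^2))$. Therefore
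\[
 \|\E ee^*\|_{\mathrm{op}}^2\le\E|\ip e{e''}|^2\le n^{-49/4}+4Ln\exp\big(-n^{1/4}/(4L^2)\big)\le n^{-12}.
\]

\medskip\noindent
\textbf{Claim II.} \emph{The pair $(x',x)$ can be coupled with a standard Gaussian vector $g\in\C^m$, independent of $x'$, so that}
\begin{equation}\label{eq:hit}
 \big|\ip yg-|\xi|\big|\le|\xi|/L
\end{equation}
\emph{holds with probability at least $9/10$.}

\smallskip\noindent
\textbf{Proof of Claim II.}
We plant the desired correlation and show that doing so changes the Gaussian law very little. Let $a:=|\xi|\,y/|y|^2$, so that $\ip ya=|\xi|$. Let $g_1:=g_0+a$ with an independent standard Gaussian vector $g_0$.

Condition on $x'$, and let $q$ be the $\mu$-measure of its class. Let $(\tilde y,\tilde a)$ be a conditionally independent copy of $(y,a)$. The conditional density $f$ of $g_1$ with respect to $\gamma$ satisfies
\[
 \int f^2\,d\gamma=\E\exp(\re\ip a{\tilde a})
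 \le\E\exp\big(9L^{-11}|\re\ip y{\tilde y}|\big)
 \le\frac{2n}q\exp\big(365\,m/L^{22}\big).
\]
The first inequality uses $|\xi|^2/(|y|^2|\tilde y|^2)\le9L^{-11}$. The second uses $|\tilde y|\le3\sqrt m$ and the fact that the conditional law of $y$ is at most $n/q$ times a subgaussian law.

By Jensen's inequality, the relative entropy $\int f\log f\,d\gamma$ is at most $\log\int f^2d\gamma$. Also $\E\log(1/q)$ is at most the logarithm of the number of classes. So the relative entropy is $O(m/L^{22})$ on average over $x'$. Apply Theorem~\ref{thm:transport} for each value of $x'$, and glue the resulting coupling to $(x,g_0)$ along $g_1$. This gives a standard Gaussian vector $g$, independent of $x'$, with $\E|g-g_1|^2\lesssim m/L^{22}$. Since $\ip yg-|\xi|=\ip y{g_0}+\ip y{g-g_1}$,
\[
 \E\big|\ip yg-|\xi|\big|^2\lesssim m+m^2/L^{22}\lesssim t^2/L^6 .
\]
As $|\xi|/L\ge t/L^2$, the inequality~\eqref{eq:hit} fails with probability $O(L^{-2})$. This proves the claim.

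\medskip
Let $\Psi$ be the indexed family of all vectors $\psi=\psi_{jk}(z)$ with $j<k$ and $z\in Z_j$, and write $u_\psi:=u_{jk}$. Call a point in the support of $(\xi,y)$ a \emph{solution} if
\begin{equation}\label{eq:solution}
 |\ip y{G\psi}-\ip\xi\psi|\le|\ip\xi\psi|/L+u_\psi\qquad\text{for all }\psi\in\Psi.
\end{equation}

\noindent
\textbf{Claim III.} \emph{The probability that $G$ is regular and there is no solution is at most $e^{-n^3}$.}

\smallskip\noindent
\textbf{Proof of Claim III.}
We make $N:=n^3$ attempts and take a union bound over the reasons for which they can fail. Represent the coupling of Claim II as $y=Y(\xi,g,U)$, with $U$ uniform on $[0,1]$ and independent of $(\xi,g)$. We choose $Y$ so that $(\xi,Y(\xi,g,U))$ always lies in the support of $(\xi,y)$. Let $(\xi_r,U_r)$ for $r\le N$ be independent copies of $(\xi,U)$, independent of $G$, and let $e_r:=\xi_r/|\xi_r|$.

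For each word $w\in(\Psi\cup\{\bot\})^N$, define a process starting from the subspace $S_0:=\{0\}$ of $H_k$. In step $r$, write $S:=S_{r-1}$.
\begin{itemize}
\item If $|\Pi_Se_r|>1/n$, the step is \emph{void}. Let $S_r:=S$, and let $g_r$ be a new independent standard Gaussian vector.
\item Otherwise let $\hat e_r$ be the unit vector along $e_r-\Pi_Se_r$, and let $g_r:=G\hat e_r$. Let $S_r$ be spanned by $S$, by $\hat e_r$, and by $w_r$ if $w_r\ne\bot$.
\end{itemize}
In both cases put $y_r:=Y(\x_r,g_r,U_r)$, where $\x_r:=\xi_r$. Define the following events.
\begin{itemize}
\item $A_r(\bot)$: the step is void, or $(\xi_r,y_r,g_r)$ violates~\eqref{eq:hit}.
\item $A_r(\psi)$: the step is not void, $|G\psi|\le3\sqrt m$, and $|\ip{y_r}{G\psi^\perp}|>u_\psi/2$, where $\psi^\perp:=\psi-\ip\psi{\hat e_r}\hat e_r$.
\end{itemize}
These events depend on $w$ only through $w_1,\ldots,w_{r-1}$.

Suppose $G$ is regular and none of these events occurs in step $r$. Then $|e_r-\hat e_r|\le2/n$, so $|\xi_r|\ip{\hat e_r}\psi$ is within $2$ of $\ip{\xi_r}\psi$. From
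\[
 \ip{y_r}{G\psi}=\ip{\hat e_r}\psi\ip{y_r}{g_r}+\ip{y_r}{G\psi^\perp}
\]
and~\eqref{eq:hit}, the left side of~\eqref{eq:solution} is at most $|\ip{\xi_r}\psi|/L+4+u_\psi/2$. So $(\xi_r,y_r)$ is a solution. Consequently, if $G$ is regular and has no solution, we can choose $w_1,w_2,\ldots$ one after another so that every $A_r(w_r)$ occurs.

Now fix $w$. Let $\mathcal F_r$ record $G\Pi_{S_r}$ and the triples $(\xi_s,g_s,U_s)$ for $s\le r$. The event $A_r(w_r)$ is $\mathcal F_r$-measurable. Given $\mathcal F_{r-1}$, the restriction of $G$ to $S^\perp$ is still a standard Gaussian matrix. Hence $(\xi_r,y_r,g_r)$ is independent of $\mathcal F_{r-1}$ and has the law of $(\xi,y,g)$. Claim I gives $\E[|\Pi_Se_r|^2\mid\mathcal F_{r-1}]\le2Nn^{-6}$. So by Markov's inequality and Claim II,
\[
 \Pr[A_r(\bot)\mid\mathcal F_{r-1}]\le2/n+1/10\le1/5 .
\]

For $\psi\in\Psi$, let $\theta:=G\Pi_S\psi$, which is $\mathcal F_{r-1}$-measurable. If $|\theta|>6\sqrt m$, then $|G\psi|\le3\sqrt m$ has conditional probability at most $e^{-m}$. Suppose instead that $|\theta|\le6\sqrt m$. In a step that is not void we have $G\psi^\perp=\theta+g'$, where $g'$ is the image under $G$ of a vector of length at most $1$ orthogonal to $S$ and $\hat e_r$. Given $\mathcal F_{r-1}$ and $(\xi_r,g_r,U_r)$, the vector $g'$ is therefore a standard Gaussian vector scaled by at most $1$. We apply~\eqref{eq:subg} to $\ip{y_r}\theta$ and to $\ip{y_r}{g'}$, each with threshold $u_\psi/4$. In either case,
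\[
 \Pr[A_r(\psi)\mid\mathcal F_{r-1}]\le e^{-m}+8n\exp\Big(-\frac{u_\psi^2}{2304\,m}\Big).
\]
By~\eqref{eq:u} and $|Z_j|\le25^{n_j}$, these bounds sum to at most $1/10$ over $\psi\in\Psi$. Multiplying over the steps and summing over all words gives a probability of at most $(1/5+1/10)^N\le e^{-n^3}$. This proves the claim.

\medskip
It remains to check that a solution, arising from a pair $(x',x)$, has $\|x\|_Q=O(1)$. The quiet pairs with $\ell\ne k$ contribute at most $1$ to $\|x\|_Q$. Apart from them, the terms $N_j(x)$ are as follows.
\begin{itemize}
\item If $j=k$, the term is at most $3$. If $j>k$, it is at most $1/L$.
\item If $j<k$ and $j\notin J$, then $\ip\xi{\psi_{jk}(z)}=0$. By~\eqref{eq:solution} the pair $(j,k)$ is quiet, so the term is at most $2/L$.
\item If $j<k$ and $j\in J$, then by Lemma~\ref{lem:features}(a) the number $\frac{L^{k-j}}t\ip\xi{\psi_{jk}(z)}$ has modulus at most $3$ and lies within $O(1/((k-j)\log L))$ of $\ip{x'_j}z/\sqrt{n_j}$. Moreover $|x_j-x'_j|\le\sqrt{n_j}/L$. By~\eqref{eq:solution}, the term is $O(1/L+1/((k-j)\log L))$.
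\end{itemize}
Since $\sum_{j<k}1/(k-j)\lesssim\log L$, the total is $O(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
First let $d=2n$ and identify $\R^d$ with $\C^n$. Take a $1/d$-net of $B_2^d$ with at most $(3d)^d$ points. For each of the at most $(3d)^{d^2}$ tuples of $d$ net points, fix random signs as in Theorem~\ref{thm:gs}. Apply Lemma~\ref{lem:meet} to the corresponding subgaussian vector. Since $(3d)^{d^2}e^{-n^3}<1/2$, there are regular matrices for which every tuple has a signed sum of norm at most $C_0C_1$. Fix these matrices.

By~\eqref{eq:lip}, moving $d$ arbitrary vectors of $B_2^d$ to the net changes the norm of any signed sum by at most $1$. Theorem~\ref{thm:lsv} now gives $\vb(B_2^d,Q)\le2(C_0C_1+1)$.

Let $Q':=\ii Q$. Every signed sum $x$ of the standard basis of $\C^n$ has $|x_j|=\sqrt{n_j}$ for all $j$. By~\eqref{eq:lower},
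\[
 \|x\|_{Q\cap Q'}=\max\{\|x\|_Q,\|\ii x\|_Q\}\ge L/2 .
\]
Replacing each basis vector $b$ by the unit vector $(b,\ii b)/\sqrt2$ gives $\vb(B_2^{2d},Q\times Q)\ge L/(2\sqrt2)$.

For general $d$, take the largest $L$ with $2n\le d$, so that $L\gtrsim\log d/\log\log d$. Multiply $Q$ and $Q'$ by the factor $d\,B_2^{d-2n}$. The lower bounds persist, and so does the upper bound by Theorem~\ref{thm:lsv}.
\end{proof}

\begin{corollary}\label{cor:gapzonotope}
For large $d$ and every full-dimensional zonotope $K\subseteq\R^d$, there are symmetric convex bodies $Q_1,Q_2$ with $\vb(K,Q_1)\lesssim1$, $\vb(K,Q_2)\lesssim1$ and $\vb(K,Q_1\cap Q_2)\gtrsim\log d/\log\log d$.
\end{corollary}

\begin{proof}
The dual norm of $K$ embeds in $\ell_1$, so it has a $2$-Euclidean subspace of dimension $r\gtrsim d$~\cite{FLM77}. Equivalently, there is a linear map $A:\R^d\to\R^r$ with $B_2^r\subseteq AK\subseteq2B_2^r$. Take $Q,Q'\subseteq\R^r$ from Theorem~\ref{thm:gap}, and put $Q_1:=A^{-1}(Q)\cap dK$ and $Q_2:=A^{-1}(Q')\cap dK$. The upper bounds follow from Theorem~\ref{thm:lsv}. The lower bound follows by lifting vectors from $B_2^r$ to $K$.
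\end{proof}

\section{An upper bound on the gap}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Scale $Q$ so that $\vb(B_2^d,Q)=1$. Let $H$ be a subspace of dimension $k\ge1$, and draw $k$ independent standard Gaussian vectors in $H$. With probability at least $1-ke^{-2k}\ge1/2$ they all have length at most $3\sqrt k$. In that case some signed sum lies in $3\sqrt k\,Q$. Each of the $2^k$ signed sums is $\sqrt k$ times a standard Gaussian vector in $H$. Hence $\gamma_H(3Q\cap H)\ge4^{-k}$.

Let $Y_H$ be a standard Gaussian vector in $H$ conditioned on $3Q$, and let $\Sigma_H$ be its covariance on $H$. This vector is symmetric and log-concave, and $\Sigma_H\preceq I$ by the Brascamp--Lieb inequality. Its density is at most $4^k(2\pi)^{-k/2}$, while its entropy is at most $\frac12\log\det(2\pi e\Sigma_H)$. Together these give $\det\Sigma_H\ge(16e)^{-k}$. So at least $k/2$ eigenvalues are at least $c:=(16e)^{-2}$. Thus $\Sigma_H\succeq c\,\Pi_F$ for a subspace $F\subseteq H$ with $\dim F\ge k/2$.

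Start with $H=\R^d$ and repeatedly replace $H$ by $H\cap F^\perp$. This stops after at most $\log_2(2d)$ rounds. The sum $Y$ of independent copies of the resulting vectors $Y_H$ is symmetric and log-concave. It lies in $3\log_2(2d)\,Q$ and has covariance $\Sigma\succeq cI$. Apply Theorem~\ref{thm:logconcave} to $\Sigma^{-1/2}Y$ and $\Sigma^{-1/2}Q$. We get
\[
 \sqrt c\cdot\varphi(B_2^d,Q)\le\varphi(\Sigma^{1/2}B_2^d,Q)\lesssim\E\|Y\|_Q\lesssim\log(2d).
\]
This bounds $\tau(B_2^d,Q)$. The bound for $Q^m$ follows from Theorem~\ref{thm:main} and Corollary~\ref{cor:product}.
\end{proof}

\section{Open problems}

Theorem~\ref{thm:main} turns partial colorings of all prefixes into a full coloring of the total sum. It does not give a full coloring of all prefixes.

\begin{question}
Does every finite sequence in $K$ have a full coloring whose prefix sums all lie in $C\cdot\pc(K,Q)\cdot Q$?
\end{question}

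A positive answer would contain the prefix version of the Koml\'os conjecture. Next, Theorems~\ref{thm:gap} and~\ref{thm:upper} differ by a factor of $\log\log d$. In our construction this factor comes from the harmonic sum at the end of the proof of Lemma~\ref{lem:meet}.

\begin{question}
Is $\tau(B_2^d,Q)\lesssim\frac{\log d}{\log\log d}\cdot\vb(B_2^d,Q)$ for all $Q$ and large $d$?
\end{question}

Finally, the Koml\'os theorem has a polynomial-time proof~\cite{GFL26b}, but our arguments do not give an algorithm for Corollary~\ref{cor:product}.

\begin{question}
Given $v_1,\ldots,v_n\in K$ and a membership oracle for $Q$, can one find in polynomial time a coloring of discrepancy $O(\pc(K,Q))$?
\end{question}

\appendix

\section{From total variation to signs}\label{sec:appendix}

We include a proof of Theorem~\ref{thm:gfl} so that the reader can check that it does not need Euclidean inputs. The argument is the simplification of~\cite{GFL26} due to Karingula and Lovett~\cite{KL26}. Write $P+v$ for the translate of a measure $P$ by $v$.

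\begin{lemma}\label{lem:kl}
Let $P$ be a compactly supported probability measure on $\R^d$ with mean $p$. Suppose $d_{\mathrm{TV}}(P,P+6v_i)\le1/3$ for $i=1,\ldots,n$. Then there are signs with $p+\sum_ix_iv_i\in\conv(\supp P)$.
\end{lemma}

\begin{proof}
We use induction on $n$, in all dimensions at once. The case $n=0$ is clear. Let $w:=3v_n$ and $P_\pm:=P\pm w$. Define a probability measure on $\R^{d+1}$ by
\[
 P':=\tfrac12\max(P_+,P_-)\otimes\delta_0+\tfrac12\min(P_+,P_-)\otimes\delta_1 .
\]
Its mean is $(p,b)$, where $b=\frac12(1-d_{\mathrm{TV}}(P_+,P_-))\ge\frac13$. Sorting a pair of numbers is a contraction in $\ell_1$. So $P'$ satisfies the hypothesis for the vectors $(v_i,0)$ with $i<n$. By induction there are signs for which $z:=p+\sum_{i<n}x_iv_i$ satisfies $(z,b)\in\conv(\supp P')$.

Thus $z$ is a convex combination of points $y$, for each of which at least one of $y\pm w$ lies in $\supp P$. For points of total weight $b$, both do. It follows that $z+\lambda w\in\conv(\supp P)$ for all $\lambda$ in some interval $[\lambda_0-b,\lambda_0+b]$ with $|\lambda_0|\le1-b\le\frac23$. This interval contains $\frac13$ or $-\frac13$, which gives the last sign.
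\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gfl}]
By scaling, assume $\tau(K,Q)<1/9$, and let $\rho$ be a witness. Replacing $\rho(x)$ by $\frac12(\rho(x)+\rho(-x))$, we may assume that its measure $P$ has mean $0$. For $v\in K$ we have $d_{\mathrm{TV}}(P,P+6v)\le3\int|\partial_v\rho|\le1/3$. Lemma~\ref{lem:kl} then gives a signed sum in $Q$.
\end{proof}

\end{document}
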